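# The Price of Conventional Standard Errors under Cross-Cluster Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interference decays like distance to the power $-\gamma$, a trial with clusters of radius $R$ can cut its bias from order $R^{-1}$ to order $R^{-\gamma}$ by discarding units close to the other arm. Leung (2025) states that clustered standard errors remain conservative when this is done. We show that they need not. With hexagonal clusters and equal assignment probabilities, the worst-case asymptotic coverage of a nominal 95 percent interval is 54 percent with clustered standard errors and 65 percent with those he recommends. We then prove that the conflict extends to all designs. We consider evenly spread populations, Horvitz–Thompson-type estimators with bounded nonnegative weights, and clustered or HAC variance estimators of the usual order that are conservative in expectation absent interference. With fixed clusters and $\gamma>1$, the least attainable worst-case bias has order $R^{-1}$. Over all designs and for $\gamma>2$, it has order $R^{-2}$, which a new random design attains with ordinary clustered standard errors. We also find the exact order of the bias when the variance may be slightly understated.

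## 1 Introduction

Cluster-randomized trials are usually analyzed with a difference in means and a clustered standard error. When spillovers cross cluster boundaries, the usual remedy changes the first of these by giving no weight to units at risk of contamination. This paper asks how far the remedy can be taken if the second is to remain valid.

**Example 1** (Fried-egg trials). Infectious disease trials often measure outcomes only in the interior of each cluster (Hayes and Moulton, 2017). Cluster totals are then nearly independent, but boundary units are never represented.

**Example 2** (Well-surrounded units). Leung (2025) keeps a boundary unit whenever the clusters around it share its arm. Every unit is then represented, but its weight depends on the assignments of several clusters. In his reanalysis of Egger et al. (2022), the rule discards about 40 percent of villages.

Suppose a region of volume $\mathcal V$ in $\mathbb R^d$ is divided into $k$ clusters with radius of order $R=(\mathcal V/k)^{1/d}$. Leung shows that his estimator has bias $O(R^{-\gamma})$, against $R^{-1}$ for the difference in means. His Theorem 5 adds that two conventional variance estimators are asymptotically conservative, and he recommends the larger of the two.

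Our first result is a counterexample to that theorem, with sharp constants. On a honeycomb, the true variance can be $7$ times the clustered estimate and $31/7$ times the recommended one. The example uses bounded outcomes with no interference.

Our main results show that other clusters, weights and kernels do not remove the conflict. We consider weighted differences in means with bounded nonnegative weights that are unbiased absent interference. We pair them with any bounded, unit-diagonal kernel variance estimator of order $1/k$ that either has kernel at most one or is unbiased under the sharp null. Requiring conservativeness absent interference gives the first two rows below. Both are sharp for evenly spread populations in a cube.

| Procedures | Worst-case bias $B$ | $\min_k\,(B+k^{-1/2})$ |
|---|---|---|
| Fixed clusters ($\gamma>1$) | $R^{-1}$ | $\mathcal V^{-1/(2+d)}$ |
| All designs ($\gamma>2$) | $R^{-2}$ | $\mathcal V^{-2/(4+d)}$ |
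| Leung's estimator, no such requirement | $R^{-\gamma}$ | $\mathcal V^{-\gamma/(2\gamma+d)}$ |

Conventional standard errors thus cap the usable decay exponent at one for fixed clusters and at two for any design. The first cap holds even if the variance may be understated by a small fixed percentage.

The closest result is due to Klosin and Roth (2026). They fix a design and a Horvitz–Thompson estimator, and link two potential outcomes if these are never observed together. When the resulting graph is connected, the only conservative quadratic variance estimator that is exact under the sharp null is the squared point estimate. Our lower bounds rest on the same tension. We restrict attention to bounded kernels, but we let the estimator be biased, the design be arbitrary and validity be approximate, and we determine how much bias is needed.

It is known that particular kernel estimators can be anti-conservative under heterogeneous effects (Pollmann, 2020; Gao and Ding, 2023; Xu and Yap, 2024). Conservative alternatives are given by Aronow and Samii (2017), Gao and Ding (2023), Harshaw et al. (2026), He and Tchetgen Tchetgen (2026), and Park and Wager (2026). Our bounds cover every kernel in the class at once, jointly with the design.

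The interference model is from Leung (2022). Faridani and Niehaus (2026) show that the rate in the last row is minimax among linear estimators of the global effect. Kandiros et al. (2026) and Karwa and Airoldi (2026) give minimax bounds on networks. These bounds concern point estimation alone. Our exponent two parallels the classical fact that a positive semidefinite lag window cannot be flatter than quadratic at the origin (see Andrews, 1991). Randomizing the clusters is an idea of Ugander and Yin (2023), and our design uses the Boolean model with Poisson polytopes (Matheron, 1975).

Section 2 sets out the model and §3 gives the counterexample. Section 4 states the lower bounds, §5 the designs that attain them, and §6 concludes. Proofs are in the appendix.

We write $a\precsim b$ if $a\le Cb$ for all large $n$, $a\sim b$ if also $b\precsim a$, and $a\prec b$ if $a/b\to0$. Constants may depend on $d$, $\gamma$, the assignment probabilities and the constants in the assumptions. They never depend on $n$, $k$, or the tolerances $\epsilon,\delta$ introduced below.

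## 2 Setup

### 2.1 Spatial Interference

Let $\mathcal N_n\subset\mathbb R^d$ be a set of $n$ units, $\rho$ Euclidean distance, and $\mathcal N(i,r)=\{j\in\mathcal N_n:\rho(i,j)\le r\}$. Potential outcomes $Y_i(z)$, $z\in\{0,1\}^n$, are nonrandom. We observe $Y_i=Y_i(D)$ for a random assignment $D$.

The class $\mathcal Y_\gamma$ contains the outcomes with $|Y_i(\cdot)|\le1$ such that, for all $r\ge0$,
$$|Y_i(z)-Y_i(z')|\le\min\{r^{-\gamma},1\}\quad\text{whenever } z,z'\text{ agree on }\mathcal N(i,r).$$
The subclass $\mathcal Y_0$ has no interference: $Y_i(z)$ depends only on $z_i$. Outcomes are *null* if they do not depend on $z$ at all.

Fix saturation levels $p_1\ne p_0$ in $[0,1]$. Let $y_{ti}$ be the mean of $Y_i$ when all units are treated independently with probability $p_t$. The estimand is the overall effect
$$\theta^*=\frac1n\sum_i\tau_i,\qquad \tau_i=y_{1i}-y_{0i}.$$
For $(p_1,p_0)=(1,0)$ this is the global average treatment effect.

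**Assumption 1** (Population). The units lie in a half-open cube with integer corners and volume $\mathcal V$. With $\xi_n=n/\mathcal V$, each of its unit lattice cubes contains between $\xi_n/K_0$ and $K_0\xi_n$ units.

The density $\xi_n$ may diverge. Throughout, $1\prec k\prec n/\xi_n$ and $R=(n/(k\xi_n))^{1/d}$.

### 2.2 Procedures

A *procedure* is a random triple $(W,v,A)$ whose law does not depend on the outcomes. Here $W_i\in\{0,1\}$ is the arm of unit $i$, $v_i$ is its weight, and $A$ is an $n\times n$ kernel. Given the triple, the $D_i$ are independent Bernoulli$(p_{W_i})$. With $\chi_i=2W_i-1$ and $Z_i=v_i\chi_iY_i$, the procedure reports
$$\hat\theta=\frac1n\sum_iZ_i,\qquad \hat V=\frac1{n^2}\sum_{i,j}A_{ij}Z_iZ_j.$$
Its worst-case bias is $B=\sup_{\mathcal Y_\gamma}|\mathbf E\hat\theta-\theta^*|$.

**Assumption 2** (Regularity). (a) $0\le v_i\le K_1$ and $\mathbf E[v_iW_i]=\mathbf E[v_i(1-W_i)]=1$. (b) $A$ is symmetric, $A_{ii}=1$, and $|A_{ij}|\le K_1$. (c) $\mathbf E\hat V\le K_1/k$ on $\mathcal Y_0$.

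Part (a) imposes overlap and unbiasedness absent interference. Part (c) asks for standard errors as small in order as those of a trial with $k$ clusters. It gives meaning to $k$ and $R$ for designs that have no clusters. The law of $W$ is otherwise unrestricted.

### 2.3 Calibration

**Assumption 3** (Calibration). On $\mathcal Y_0$,
$$\operatorname{Var}(\hat\theta)\le(1+\epsilon)\,\mathbf E\hat V+\delta/k.\tag{1}$$
In addition, at least one of the following holds: (i) $A_{ij}\le1$ for all $i,j$; (ii) $\mathbf E\hat V\le(1+\epsilon)\operatorname{Var}(\hat\theta)+\delta/k$ for all null outcomes in $\mathcal Y_0$.

Case (i) covers clustered, multiway clustered and spatial HAC kernels (Conley, 1999). Case (ii) covers any other bounded kernel that is nearly exact under the sharp null, as Neyman's estimator is.

The tolerance $\epsilon$ is relative and $\delta$ is additive. The relative version matters when the variance is much smaller than $1/k$. The case $\epsilon=\delta=0$ is the usual finite-sample notion of conservativeness.

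## 3 The Well-Surrounded Estimator

### 3.1 Existing Standard Errors

This section works in the setting of Leung (2025). Fixed clusters $C_1,\dots,C_k$ are independently put in arm $t$ with probability $q_t\in(0,1)$, where $q_0+q_1=1$. The radius $r_n$ is half the median cluster radius. Let $F_i$ be the set of clusters meeting $\mathcal N(i,r_n)$. Let $T_{ti}$ indicate that all of them are in arm $t$, and put $p_{ti}=q_t^{|F_i|}$. His estimator is
$$\hat\theta_H=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_t=\frac{\sum_iT_{ti}Y_i/p_{ti}}{\sum_iT_{ti}/p_{ti}}.$$

Let $\mu_t=n^{-1}\sum_i\mathbf E[Y_i\mid T_{ti}=1]$ and $X_{ti}=T_{ti}(Y_i-\mu_t)/p_{ti}$. Define $\hat X_{ti}$ likewise with $\hat\mu_t$, and put $\hat Z_i=\hat X_{1i}-\hat X_{0i}$. The asymptotic variance and its two estimators are
$$\sigma_n^2=\frac k{n^2}\operatorname{Var}\Big(\sum_i(X_{1i}-X_{0i})\Big),$$
$$\hat\sigma^2(1)=\frac k{n^2}\sum_{i,j}\mathbf 1\{F_i\cap F_j\ne\varnothing\}\hat Z_i\hat Z_j,\qquad \hat\sigma^2(2)=\frac k{n^2}\sum_{j=1}^k\Big(\sum_{i\in C_j}\hat Z_i\Big)^2.$$
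He recommends $\hat\sigma^2=\max\{\hat\sigma^2(1),\hat\sigma^2(2)\}$.

We use the following consequences of his Assumptions 1–6, the last being his Lemmas SA.5.3 and SA.5.4.

- Outcomes lie in a fixed multiple of $\mathcal Y_\gamma$ with $\gamma>d$.
- $|\mathcal N(i,r)|\precsim\xi_nr^d$ for $r\ge1$, and $r_n\sim R$.
- Uniformly in $i$, $|F_i|\precsim1$ and $F_i$ intersects $F_j$ for $\precsim n/k$ units $j$.

His Theorem 4 gives $\sqrt k(\hat\theta_H-\theta^*)/\sigma_n\to N(0,1)$ in distribution if also $\sigma_n^2\succsim1$ and the design is undersmoothed, meaning $k\prec R^{2\gamma}$. His Theorem 5 asserts that both variance estimators are at least $\sigma_n^2-o_p(1)$.

The *honeycomb trial* takes a $\sqrt k\times\sqrt k$ rhombus of cells from the tiling of the plane by regular hexagons of side $\ell\to\infty$. The units are the points of $\mathbb Z^2$ in these hexagons, and each hexagon is a cluster. Its centroid is a unit nearest its center. We take $q_1=1/2$, $(p_1,p_0)=(1,0)$, $\gamma>2$ and $1\prec k\prec\ell^{2\gamma}$. This satisfies his assumptions on the population and design, with $\xi_n=1$ and $R\sim\ell$, and it is undersmoothed.

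**Theorem 1** (Honeycomb). *Consider the honeycomb trial.*

*(a) For any reals $\alpha,\beta$ there are uniformly bounded outcomes with no interference and $\theta^*=0$ such that*
$$\sigma_n^2\to49\alpha^2+32\beta^2,\qquad \hat\sigma^2(1)\overset{p}{\to}49\alpha^2,\qquad \hat\sigma^2(2)\overset{p}{\to}7\alpha^2+8\beta^2.$$
*If $\beta=0$ the outcomes are null.*

*(b) For all outcomes in a fixed multiple of $\mathcal Y_\gamma$, we have $\hat\sigma^2(2)\ge\sigma_n^2/7-o_p(1)$ and $\hat\sigma^2\ge7\sigma_n^2/31-o_p(1)$.*

The bounds in (b) are attained at $\beta=0$ and at $(\alpha^2,\beta^2)=(4,21)$, respectively. Among outcomes with $\sigma_n^2\succsim1$, the worst-case asymptotic coverage of a nominal 95 percent interval is therefore $2\Phi(1.96/\sqrt7)-1\approx0.54$ with $\hat\sigma^2(2)$. With $\hat\sigma^2$ it is $2\Phi(1.96\sqrt{7/31})-1\approx0.65$. When $\alpha=0\ne\beta$, the ratio $\hat\sigma^2(1)/\sigma_n^2$ tends to zero.

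**Remark 1.** Steps 3 and 5 of Leung's proof bound the number of units in an annulus by a multiple of $\xi_nR^{d-1}$. That annulus has width of order $R$, so it holds order $\xi_nR^d$ units. The cross-cluster terms are therefore of first order.

### 3.2 A Conservative Alternative

The Cauchy–Schwarz device used by Aronow and Samii (2017) gives a repair. With $m_{ij}=|F_i\cap F_j|$, define
$$\hat\sigma_*^2=\frac k{n^2}\sum_{t\in\{0,1\}}\sum_{i,j}\frac{1-q_t^{m_{ij}}}{1-q_t}\,\hat X_{ti}\hat X_{tj}.$$

**Proposition 1.** *Under Leung's Assumptions 1–6 and $k\prec R^{2\gamma}$, we have $\hat\sigma_*^2\ge\sigma_n^2-o_p(1)$ and $\hat\sigma_*^2=O_p(1)$.*

This kernel exceeds one for pairs of units that share two or more clusters. The next section shows that some such departure from convention is needed to keep bias of order $R^{-\gamma}$.

## 4 Lower Bounds

**Assumption 4** (Fixed Clusters). $W$ is constant on each cell of a nonrandom partition of $\mathcal N_n$. Each cell has at least $n/(K_2k)$ units and diameter at most $K_2R$.

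The shapes of the clusters and the joint law of their arms are arbitrary.

**Theorem 2** (Fixed Clusters). *Let $\gamma>1$. There is $c_0>0$ such that, under Assumptions 1–4 with $\epsilon,\delta\in[0,c_0]$,*
$$B\succsim R^{-1}\big(1+R\,\delta^{1/2}\big)^{1-\gamma}.\tag{2}$$

Take $\delta=0$. If the ratio $\operatorname{Var}(\hat\theta)/\mathbf E\hat V$ is to be asymptotically at most one, uniformly over outcomes, then no such reweighting improves the order of the bias of the difference in means.

**Theorem 3** (All Designs). *Let $\gamma>2$. There is $c_0>0$ such that, under Assumptions 1–3 with $\epsilon,\delta\in[0,c_0]$,*
$$B\succsim R^{-2}\big(1+R\,\epsilon^{1/2}+R\,\delta^{1/(d+2)}\big)^{2-\gamma}.\tag{3}$$

In particular, $\epsilon,\delta\to0$ forces $B\succ R^{-\gamma}$. The loss in (2) and (3) is polynomial for exact calibration, and it grows slowly if $\delta$ vanishes slowly. The outcomes that witness the bias in both theorems are linear in the treatments.

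The intuition for the exponent two is as follows. Let $\epsilon=\delta=0$ and $G_{ij}=\mathbf E[(1-A_{ij})v_iv_j]$. Conservativeness makes the matrix $(4-G_{ij})$ positive semidefinite, so $\sqrt{G_{ij}}$ obeys the triangle inequality. A small standard error requires $G_{ij}$ to be of order one at distances of order $R$. It must then be at least of order $R^{-2}$ between typical neighbors. Calibration under the null allows this only if neighbors are sometimes both weighted while in opposite arms, and such pairs cause bias.

**Remark 2** (Maximum of two estimators). If the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite (Yuan, 1990). For $\delta=0$, both theorems therefore also hold when $\mathbf E\hat V$ in (1) is replaced by $\max\{\mathbf E\hat V_1,\mathbf E\hat V_2\}$, for two kernels satisfying Assumptions 2 and 3(i).

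## 5 Optimal Design

### 5.1 The Patch Design

Theorem 3 suggests a design in which the measured parts of different clusters touch, but only at corners. Consider a stationary isotropic Poisson process of hyperplanes, scaled so that a segment of length $h$ is cut $h/R$ times on average. For nonempty $P\subseteq\mathcal N_n$, let $\lambda_P$ be the probability that $P$ is the set of units in one of the resulting cells.

1. Independently for each $P$, draw a Poisson$(\lambda_P)$ number of copies of $P$. Call each copy a *patch*.
2. Retain the units that lie in exactly one patch. The retained units of a patch form its *yolk*.
3. Attach every other unit to the yolk of a nearest retained unit. This defines the clusters. If no unit is retained, use a single cluster.
4. Assign clusters to arms by independent fair coins. Set $v_i=2e$ for retained units and $v_i=0$ otherwise. Let $A_{ij}$ indicate that $i$ and $j$ share a cluster.

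Thus $\hat V$ is the ordinary clustered variance estimator. Given $k$, the design does not depend on $\gamma$.

**Theorem 4** (Patch Design). *Under Assumption 1, the patch design satisfies Assumption 2. On $\mathcal Y_0$,*
$$\mathbf E\hat V-\operatorname{Var}(\hat\theta)=\frac1{n^2}\sum_{i,j}\Psi\big(\rho(i,j)/R\big)\tau_i\tau_j\ \ge\ 0,\qquad \Psi(x)=1-(1-e^{-x})^2\exp(e^{-x}).$$
*If $\gamma>2$, then $B\precsim R^{-2}$. If also $\gamma>d$, then $\sup_{\mathcal Y_\gamma}\mathbf E|\hat\theta-\theta^*|\precsim R^{-2}+k^{-1/2}$.*

### 5.2 The Full Trade-Off

**Theorem 5** (Sharpness). *Let Assumption 1 hold and $\epsilon,\delta\in[0,1]$.*

*(a) If $\gamma>1$, some procedure satisfying Assumptions 2–4 has $B$ at most a constant times the right side of (2).*

*(b) If $\gamma>2$, some procedure satisfying Assumptions 2 and 3 has $B$ at most a constant times the right side of (3).*

*Both procedures satisfy (i) and (ii) of Assumption 3, and $K_1,K_2$ depend only on $d$ and $K_0$.*

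The procedure in (a) uses Leung's weights and the kernel of $\hat\sigma^2(1)$ on cubic clusters, with the radius shrunk to order $R\delta^{1/2}$. His family of estimators therefore traces out the whole frontier for fixed clusters. The procedure in (b) randomizes both the grid and the radius.

## 6 Conclusion

A researcher who discards contaminated units has three options. She can keep the full bias reduction and enlarge the standard error, as in Proposition 1. She can keep a conventional kernel and shrink the exclusion radius, at the cost given by (2). Or she can randomize the clusters and obtain bias of order $R^{-2}$, with a clustered variance estimator that is conservative in finite samples absent interference.

Theorems 2–5 concern expected variance estimates in Horvitz–Thompson form. They do not cover negative or unbounded weights, or variance estimators that use the discarded units. We have not developed a limit distribution for the patch design.

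# Supplementary Appendix

## SA.1 Auxiliary Lemmas

Let $\mathcal G$ be the $\sigma$-algebra generated by $(W,v,A)$, and let $\bar Z_i=v_i\chi_iy_{W_ii}$. Let $\varrho_i$ be the distance from $i$ to the nearest unit in the other arm, and put $\pi(s)=n^{-1}\sum_i\mathbf P(v_i>0,\varrho_i\le s)$.

**Lemma 1** (Moments). *Suppose Assumption 2(a) and (b) hold.*

*(a) On $\mathcal Y_0$, $n^2\mathbf E\hat V\ge\sum_{i,j}\mathbf E[A_{ij}\bar Z_i\bar Z_j]$ and*
$$n^2\big(\operatorname{Var}(\hat\theta)-\mathbf E\hat V\big)=\sum_{i,j}\big(\mathbf E[(1-A_{ij})\bar Z_i\bar Z_j]-\tau_i\tau_j\big).$$

*(b) $B\le\sup_{\mathcal Y_\gamma}n^{-1}\sum_i\mathbf E\big|\mathbf E[Z_i\mid\mathcal G]-\bar Z_i\big|\precsim\int_1^\infty s^{-\gamma-1}\pi(s)\,ds$.*

For the next lemma, give the clusters independent fair signs $w_j$. For arbitrary numbers $y_{1i},y_{0i}$ put
$$X_i=y_{1i}\prod_{j\in F_i}(1+w_j)-y_{0i}\prod_{j\in F_i}(1-w_j),\qquad u_i=y_{1i}+y_{0i},\qquad \tau_i=y_{1i}-y_{0i}.$$
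For a set $S$ of clusters, let $u_j(S)=\sum_{i\in C_j:F_i\supseteq S}u_i$ and $u(S)=\sum_ju_j(S)$. Define $\tau_j(S)$ and $\tau(S)$ likewise. Call $S$ odd or even according to its size.

**Lemma 2** (Expansion).
$$\operatorname{Var}\Big(\sum_iX_i\Big)=\sum_{S\text{ odd}}u(S)^2+\sum_{S\ne\varnothing\text{ even}}\tau(S)^2,\tag{4}$$
$$\sum_{i,i':\,F_i\cap F_{i'}\ne\varnothing}\mathbf E[X_iX_{i'}]=\sum_{S\text{ odd}}\big(u(S)^2+\tau(S)^2\big),\tag{5}$$
$$\sum_j\mathbf E\Big(\sum_{i\in C_j}X_i\Big)^2=\sum_j\Big(\sum_{S\text{ odd}}u_j(S)^2+\sum_{S\text{ even}}\tau_j(S)^2\Big).\tag{6}$$

**Lemma 3** (Reduction). *Assume the conditions of Proposition 1. Let $y^\circ_{ti}=\mathbf E[Y_i\mid T_{ti}=1]-\mu_t$ and $X^\circ_{ti}=T_{ti}y^\circ_{ti}/p_{ti}$. Then*
$$\sigma_n^2=\frac k{n^2}\operatorname{Var}\Big(\sum_i(X^\circ_{1i}-X^\circ_{0i})\Big)+o(1).$$
*If the $a_{ij}$ are nonrandom, uniformly bounded, and zero when $F_i\cap F_j=\varnothing$, then for $s,t\in\{0,1\}$,*
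$$\frac k{n^2}\sum_{i,j}a_{ij}\big(\hat X_{si}\hat X_{tj}-\mathbf E[X^\circ_{si}X^\circ_{tj}]\big)=o_p(1).$$

The last lemma drives both lower bounds. Define
$$G_{ij}=\mathbf E[(1-A_{ij})v_iv_j],\qquad H_{ij}=\mathbf E[v_i\mathbf 1\{W_i\ne W_j\}],\qquad \bar H_{ij}=\min\{H_{ij},H_{ji}\}.$$
Write $G(x,y)=x'Gy$, and similarly for other matrices. Put $\bar n=n/k=\xi_nR^d$.

Fix an integer $r\in[1,R]$ and a constant $M\ge2$. Let $m=\lceil MR/r\rceil$, so that $MR\le mr\le2MR$.

A *tile* is a cube of the grid $r\mathbb Z^d$ that lies in the study region. Let $\nu_a$ be the uniform probability vector on the units of tile $a$. Write $a\approx b$ if the tiles are equal or share a face. Sums over $a\approx b$ run over ordered pairs.

A *block* is a cube of the grid $mr\mathbb Z^d$ that lies in the region and has all grid indices even. For large $n$ there are at least $k/(8M)^d$ blocks, and each consists of $m^d$ tiles. For a block $Q$ put $\nu_Q=m^{-d}\sum_{a\subset Q}\nu_a$.

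**Lemma 4** (Localization). *Suppose Assumptions 1–3 hold. Attach to each block $Q$ a set of units $U(Q)$, with these sets disjoint. Then some block $Q$ has the following properties. All vectors are supported on $U(Q)$, and the constants do not depend on $M$ or $r$.*

*(a) If $y^1,\dots,y^J\in[0,1]^n$ have disjoint supports, then*
$$\sum_s|G(y^s,y^s)|\precsim\sum_s\big(\epsilon\|y^s\|_1^2+\bar H(y^s,y^s)\big)+\delta M^d\bar n^2.$$

*(b) If $y\in[-1,1]^n$ is random and $\sum_iy_i=0$, then $\mathbf E\,G(y,y)\precsim\epsilon\sum_{i,j}|\mathbf E[y_iy_j]|+\delta M^d\bar n^2$.*

*(c) If $y\in[-1,1]^n$, then $4(\sum_iy_i)^2-G(y,y)\precsim M^d\bar n^2$.*

*(d) $\sum_{a\approx b\text{ in }Q}H(\nu_a,\nu_b)\precsim m^dr^\gamma B$.*

## SA.2 Proofs

### SA.2.1 Theorem 1

**Step 1.** Identify the hexagons with the vertices of the triangular lattice, and call its vertices, edges and triangles *faces*. We have $r_n=\ell/2+O(1)$. Nonadjacent hexagons have centers at least $3\ell$ apart, so a unit within $r_n$ of both lies within $o(\ell)$ of the midpoint of their centers. Hence $F_i$ is a face for all but $o(n/k)$ units of each cluster.

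Call $j$ *interior* if its six neighbors are present. For such $j$, every face $F\ni j$ equals $F_i$ for $\succsim n/k$ units of $C_j$. Indeed, take the units within $\ell/100$ of:

- the center, if $F$ is a vertex;
- the point at depth $\ell/4$ behind the midpoint of the shared side, if $F$ is an edge (it is more than $0.55\ell$ from the lines through the other five sides);
- the shared corner, if $F$ is a triangle.

By Lemma 3, $\sigma_n^2$, $\hat\sigma^2(1)$ and $\hat\sigma^2(2)$ equal $k/n^2$ times (4), (5) and (6) evaluated at $y^\circ$, up to $o_p(1)$. Each of these sums has $O(k)$ nonzero terms, and each term is the square of an $O(n/k)$ quantity. We may therefore ignore the units whose $F_i$ is not a face, a uniform $o(1)$ change in $y^\circ$, and the $O(\sqrt k)$ terms near the edge of the rhombus.

**Step 2: part (b).** Let $a$ and $b$ be the two sums on the right of (4). Now $u_j(S)$ and $\tau_j(S)$ vanish unless $S\cup\{j\}$ is a face. This allows at most seven values of $j$ when $S$ is a vertex, four when it is an edge, and three when it is a triangle. By Cauchy–Schwarz, (6) is at least $a/7+b/4$. Also (5) is at least $a$. The first claim is immediate, and the second follows from
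$$a+b=4\Big(\frac a7+\frac b4\Big)+\frac37a\le\frac{31}7\max\{(5),(6)\}.$$

**Step 3: part (a).** Let the outcome of $i$ be $(u_i+\tau_i)/2$ if treated and $(u_i-\tau_i)/2$ otherwise. Set $u_i=\tau_i=0$ unless $i$ is in an interior cluster and $F_i$ is a face. On each class $\{i\in C_j:F_i=F\}$, take $u_i$ and $\tau_i$ constant, with totals $(n/k)u_{j,F}$ and $(n/k)\tau_{j,F}$. By Step 1, bounded coefficients give bounded outcomes.

Choose signs $x_j$ whose sum over interior clusters is at most one in absolute value. Label each lattice edge $jl$ with $g_{jl}=1$, $-1$ or $0$ according to its direction. The labels sum to zero around every triangle and at every vertex. Set
$$u_{j,\{j,l\}}=\alpha x_l,\qquad u_{j,\{j,l,l'\}}=0,$$
$$\tau_{j,\{j,l,l'\}}=\beta g_{ll'},\qquad \tau_{j,\{j,l\}}=\beta(g_{jl}-g_{ll'}-g_{ll''}),$$
where in the last formula $l',l''$ are the common neighbors of $j$ and $l$. Choose the coefficients for $F=\{j\}$ so that $\sum_Fu_{j,F}=\alpha x_j$ and $\sum_F\tau_{j,F}=0$. Then $\theta^*=0$ and $\mu_1=\mu_0=O(1/k)$, so centering is negligible.

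Measure totals in units of $n/k$, away from the edge of the rhombus. Then $u_j(\{l\})=\alpha x_l$ when $l$ is $j$ or one of its six neighbors, and $u_j$ vanishes on triangles. Hence $u(\{l\})=7\alpha x_l$.

Next, $\tau_j(\varnothing)=0$, and $\tau_j(S)=\beta g_S$ for each of the twelve edges $S$ of the triangles at $j$. Eight of these edges have nonzero label. Hence $\tau(S)=4\beta g_S$ for every edge.

Finally, $\tau$ vanishes on odd sets. On a triangle it is $\beta$ times the sum of the three labels. At a vertex, $\tau(\{l\})=\beta\sum_jg_{jl}=0$, with the sum taken over the neighbors of $l$.

There are two edges with nonzero label per vertex. So (4), (5) and (6), divided by $k$, tend to $49\alpha^2+32\beta^2$, $49\alpha^2$ and $7\alpha^2+8\beta^2$. ∎

### SA.2.2 Proposition 1

We have $\mathbf E[X^\circ_{ti}X^\circ_{tj}]=q_t^{-m_{ij}}y^\circ_{ti}y^\circ_{tj}$. Multiplying by $1-q_t^{m_{ij}}$ gives $\operatorname{Cov}(X^\circ_{ti},X^\circ_{tj})$. Let $V_t=kn^{-2}\operatorname{Var}(\sum_iX^\circ_{ti})$, which is bounded. By Lemma 3,
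$$\hat\sigma_*^2=V_1/q_0+V_0/q_1+o_p(1),\qquad \sigma_n^2\le\big(\sqrt{V_1}+\sqrt{V_0}\big)^2+o(1).$$
Since $q_0+q_1=1$, Cauchy–Schwarz completes the proof. ∎

### SA.2.3 Theorem 2

Take $M>4K_2$ and let $U(Q)$ be the union of the clusters meeting $Q$. Blocks are at least $MR$ apart, so these sets are disjoint. Let $Q$ be given by Lemma 4, and let $\phi_j$ be the uniform probability vector on cluster $C_j$.

**Step 1: a pair with large $G$.** Consider the clusters meeting the cube concentric with $Q$ and of half its side. They lie in $Q$ and hold $\succsim M^d\bar n$ units. Apply Lemma 4(c) to the indicator of their union. The average of $G_{ii'}$ over the union is at least $4-CM^{-d}$. Fix $M$ so that this is at least 3. Then two clusters $j_0,j_1$ contained in $Q$, possibly equal, satisfy
$$G(\phi_{j_0},\phi_{j_1})\ge3.\tag{7}$$
From now on constants may depend on $M$. By Assumptions 1 and 4, the number of clusters meeting $Q$ is at most a constant $J$.

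**Step 2: a chain of long borders.** For tiles in $Q$, define
$$\beta_{jl}=\sum_{a\approx b}\nu_a(C_j)\nu_b(C_l),$$
which is symmetric in $j,l$. Link distinct clusters $j,l$ if $\beta_{jl}\ge c_1m^{d-1}$. We claim that $j_0$ and $j_1$ are connected when the constant $c_1$ is small enough.

Choose two tiles of $Q$ independently and uniformly. Join them by the path that corrects the coordinates in order. If they coincide, use the one-step path from the tile to itself. Any given ordered step is used with probability at most $m^{1-d}$.

Draw an independent uniform unit at each position on the path. If the first unit lies in a set $E$ and the last does not, then some step leaves $E$. Hence
$$\nu_Q(E)\big(1-\nu_Q(E)\big)\le m^{1-d}\sum_{a\approx b}\nu_a(E)\big(1-\nu_b(E)\big).$$
Let $E$ be the union of the clusters connected to $j_0$. The right side is at most $J^2c_1$. If $j_1$ is not among them, the left side is at least $\nu_Q(C_{j_0})\nu_Q(C_{j_1})\succsim1$. This proves the claim.

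**Step 3: two inequalities.** For linked $j,l$, define a probability vector on $C_j$ by
$$\phi_{jl}(i)=\beta_{jl}^{-1}\mathbf 1\{i\in C_j\}\sum_{a\approx b}\nu_a(i)\nu_b(C_l).$$
Its entries are $\precsim1/(\xi_nr^dm^{d-1})\sim m/\bar n$. So there is $T\sim\bar n/m$ such that all the vectors $\phi_j$ and $\phi_{jl}$ have entries at most $1/T$. Let $\phi,\phi',\phi''$ be any of these vectors for clusters meeting $Q$, and put $\eta=\epsilon+\delta m^2$.

The matrix $H$ vanishes within clusters. Applying Lemma 4(a) separately to $T\phi$, $T\phi'$ and $T(\phi+\phi')/2$ therefore gives
$$|G(\phi,\phi')|\precsim\eta+H(\phi,\phi').\tag{8}$$
Next apply Lemma 4(b) to $T(\phi-2\phi'+\phi'')/2$, and bound the three square terms by (8). This gives
$$G(\phi,\phi'')\le2G(\phi,\phi')+2G(\phi',\phi'')+C\eta.\tag{9}$$

**Step 4.** For fixed $i$, the entry $H_{ii'}$ is the same for all $i'\in C_l$. So for linked $j,l$, Lemma 4(d) gives
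$$H(\phi_{jl},\phi_l)\le\beta_{jl}^{-1}\sum_{a\approx b}H(\nu_a,\nu_b)\precsim mr^\gamma B.$$
Use (9) for the triple $(\phi_j,\phi_{jl},\phi_l)$ and then (8). This yields $G(\phi_j,\phi_l)\precsim\eta+mr^\gamma B$.

Now apply (9) along a chain of at most $J$ links from $j_0$ to $j_1$, or use (8) if $j_0=j_1$. With (7) and $m\sim R/r$, we obtain, for every integer $r\in[1,R]$,
$$1\le C\big(\epsilon+\delta(R/r)^2+Rr^{\gamma-1}B\big).$$
Let $r$ be the least positive integer with $C\delta(R/r)^2\le1/4$. For small $c_0$ we have $r\le R$ and $C\epsilon\le1/4$. Then $B\succsim R^{-1}r^{1-\gamma}$, and $r\precsim1+R\delta^{1/2}$. ∎

### SA.2.4 Theorem 3

Apply Lemma 4 with $U(Q)$ equal to the set of units in $Q$. The entries of $\nu_Q$ are at most $K_0/(M^d\bar n)$. So part (c), applied to $M^d\bar n\nu_Q/K_0$, gives $G(\nu_Q,\nu_Q)\ge4-CM^{-d}$. Fix $M$ so that this is at least 3. Put $T=\xi_nr^d/K_0\sim\bar nm^{-d}$, so that $T\nu_a\in[0,1]^n$.

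**Step 1: neighboring tiles.** The pairs of adjacent tiles in $Q$ split into $2d$ matchings. Apply Lemma 4(a) to the family $\{T\nu_a\}$, and to the family $\{T(\nu_a+\nu_b)\}$ for each matching. By polarization and part (d),
$$\sum_{a\approx b}|G(\nu_a,\nu_b)|\precsim m^d\big(\epsilon+\delta m^d+r^\gamma B\big).\tag{10}$$

**Step 2: from neighbors to the block.** Let $\mathcal L$ be the Laplacian of the grid graph on the $m^d$ tiles. It has an orthonormal eigenbasis $\{f_\omega\}$ of products of cosines, with $\|f_\omega\|_\infty^2\le2^dm^{-d}$. The eigenvalues of the nonconstant eigenvectors lie between $4\sin^2(\pi/2m)\ge4m^{-2}$ and $4d$. Therefore
$$\Gamma=\mathcal L-4m^{-2}\big(I-m^{-d}\mathbf 1\mathbf 1'\big)=\sum_\omega\lambda_\omega f_\omega f_\omega',$$
where $0\le\lambda_\omega\le4d$, and $\lambda_\omega=0$ for the constant eigenvector.

Choose $\omega$ uniformly at random and set
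$$y=T\Big(\frac{\lambda_\omega m^d}{d\,2^{d+2}}\Big)^{1/2}\sum_af_\omega(a)\nu_a.$$
Then $y\in[-1,1]^n$, $\sum_iy_i=0$, and $\mathbf E[yy']=T^2(d\,2^{d+2})^{-1}\sum_{a,b}\Gamma_{ab}\nu_a\nu_b'$. Since $\sum_{a,b}|\Gamma_{ab}|\precsim m^d$, Lemma 4(b) gives
$$\sum_{a,b}\Gamma_{ab}G(\nu_a,\nu_b)\precsim m^d(\epsilon+\delta m^d).$$
By the definition of $\Gamma$, the left side is at least
$$4m^{d-2}G(\nu_Q,\nu_Q)-C\sum_{a\approx b}|G(\nu_a,\nu_b)|.$$

**Step 3.** Combine this with (10) and $m\sim R/r$. For every integer $r\in[1,R]$,
$$(r/R)^2\le C\big(\epsilon+\delta(R/r)^d+r^\gamma B\big).$$
Let $r$ be the least positive integer with $(r/R)^2\ge4C\epsilon$ and $(r/R)^{d+2}\ge4C\delta$. For small $c_0$ we have $r\le R$. Then $B\succsim R^{-2}r^{2-\gamma}$, and $r\precsim1+R\epsilon^{1/2}+R\delta^{1/(d+2)}$. ∎

### SA.2.5 Theorem 4

**Regularity.** Put $\kappa_{ij}=e^{-\rho(i,j)/R}$. Each unit lies in exactly one cell, and two units share a cell when no hyperplane separates them. Hence $\sum_{P\ni i}\lambda_P=1$ and $\sum_{P\ni i,j}\lambda_P=\kappa_{ij}$. A unit is thus retained with probability $1/e$, which gives Assumption 2(a).

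The numbers of patches containing $i$ only, $j$ only, and both are independent Poisson variables. Their means are $1-\kappa_{ij}$, $1-\kappa_{ij}$ and $\kappa_{ij}$. So $i$ and $j$ lie in the same yolk with probability $\kappa_{ij}e^{\kappa_{ij}-2}$, and in different yolks with probability $(1-\kappa_{ij})^2e^{\kappa_{ij}-2}$. The first formula and Assumption 1 give
$$\mathbf E\hat V\precsim n^{-2}\sum_{i,j}\kappa_{ij}\precsim\xi_nR^d/n=1/k.$$

**Conservativeness.** Given the patches, units in different yolks have independent $\bar Z_i,\bar Z_j$ with means $e\tau_i,e\tau_j$. Thus
$$\mathbf E[(1-A_{ij})\bar Z_i\bar Z_j]=(1-\kappa_{ij})^2e^{\kappa_{ij}}\tau_i\tau_j,$$
and Lemma 1(a) gives the stated identity.

For its sign, note that $\Psi(\infty)=0$ and
$$-\Psi'(x)=(e^{-x}-e^{-3x})\exp(e^{-x})=\sum_{j\ge0}\frac1{j!}\int_{j+1}^{j+3}xe^{-sx}\,ds.$$
Integrating from $x$ to infinity,
$$\Psi(x)=\sum_{j\ge0}\frac1{j!}\int_{j+1}^{j+3}s^{-2}(1+sx)e^{-sx}\,ds.$$
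The function $h\mapsto(1+s\|h\|)e^{-s\|h\|}$ is a Matérn covariance. Its Fourier transform on $\mathbb R^d$ is a positive multiple of $(s^2+\|\omega\|^2)^{-(d+3)/2}$. So $\Psi(\|h\|/R)$ is a positive mixture of positive definite functions.

**Bias.** Suppose $i$ is retained and $\varrho_i\le s$. Some unit $j$ of another cluster lies within $s$ of $i$. The retained unit $i'$ that determines the cluster of $j$ lies within $s$ of $j$, so $i'\in\mathcal N(i,2s)$. The patch of $i$ omits $i'$, and the patch of $i'$ omits $i$. Thus two patches meet $\mathcal N(i,2s)$ without containing it.

The number of such patches is Poisson, and its mean is the expected number of such cells. The number $L$ of hyperplanes hitting a ball of radius $2s$ is Poisson with mean $c_ds/R$. There are at most $2^L\mathbf 1\{L\ge1\}$ such cells, so the mean is at most $e^{c_ds/R}-e^{-c_ds/R}$. Hence $\pi(s)\precsim(s/R)^2$ for $s\le R$, and trivially also for $s>R$. Lemma 1(b) gives $B\precsim R^{-2}$ for $\gamma>2$.

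**Error.** Let $\bar\theta=n^{-1}\sum_i\bar Z_i$, which has mean $\theta^*$. The calculations above give
$$\operatorname{Var}(\bar\theta)\le n^{-2}\sum_{i,j}\mathbf E[A_{ij}\bar Z_i\bar Z_j]\precsim1/k,\qquad \mathbf E\big|\mathbf E[\hat\theta\mid\mathcal G]-\bar\theta\big|\precsim R^{-2}.$$
Given $\mathcal G$, the treatments are independent. Each of $Y_i,Y_j$ is within $(\rho(i,j)/3)^{-\gamma}$ of a bounded function of the treatments in its own $\rho(i,j)/3$-neighborhood. These neighborhoods are disjoint, so
$$|\operatorname{Cov}(Y_i,Y_j\mid\mathcal G)|\precsim\min\{1,\rho(i,j)^{-\gamma}\}.\tag{11}$$
For $\gamma>d$, summing over dyadic shells bounds the sum of (11) over $j$ by a multiple of $\xi_n$. Hence $\operatorname{Var}(\hat\theta\mid\mathcal G)\precsim\xi_n/n\precsim1/k$. ∎

### SA.2.6 Theorem 5

Given clusters assigned by independent fair coins and a radius $\tilde r$, let $F_i$ be the set of clusters meeting $\mathcal N(i,\tilde r)$. The *well-surrounded weight* of $i$ is $2^{|F_i|}$ if these clusters share an arm, and zero otherwise. For cubic clusters of side at least $R$ and $\tilde r\le R$, we have $|F_i|\le3^d$. Let $c\in(0,1/2]$ be a small constant.

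**Part (a).** Divide the region into $\lfloor k^{1/d}\rfloor^d$ equal cubes. Take $\tilde r=cR\delta^{1/2}$ if this is at least one, and $\tilde r=0$ otherwise. Use the well-surrounded weights and $A_{ij}=\mathbf 1\{F_i\cap F_j\ne\varnothing\}$. Each row of $A$ has $\precsim n/k$ ones, so Assumptions 2 and 4 hold.

By Lemmas 1(a) and 2, $\mathbf E\hat V\ge0$ and
$$n^2\big(\operatorname{Var}(\hat\theta)-\mathbf E\hat V\big)=\sum_{S\ne\varnothing\text{ even}}\tau(S)^2-\sum_{S\text{ odd}}\tau(S)^2.$$
This vanishes for null outcomes. The first sum is zero if $\tilde r=0$. Otherwise it has $O(k)$ nonzero terms. Each has $|\tau(S)|\precsim\xi_nR^{d-1}\tilde r$, because only units within $\tilde r$ of a cluster boundary contribute. So $\operatorname{Var}(\hat\theta)-\mathbf E\hat V\precsim(\tilde r/R)^2/k$, and (1) holds for small $c$.

Finally, $\pi(s)\precsim\mathbf 1\{s>\tilde r\}\,s/R$ for $s\ge1$. Lemma 1(b) gives $B\precsim R^{-1}(1+\tilde r)^{1-\gamma}$.

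**Part (b).** Let $r=\lfloor cR\max\{\epsilon^{1/2},\delta^{1/(d+2)}\}\rfloor$. If $r=0$, use the patch design. Otherwise draw the following independently:

- a uniformly shifted grid of side $R$, whose cubes are the clusters;
- a radius $\tilde r$, uniform on $[r,R]$;
- a variable $\zeta_a$, uniform on $\{0,2\}$, for each cube $a$ of the grid $r\mathbb Z^d$.

For $i\in a$, let $v_i$ be $\zeta_a$ times the well-surrounded weight. Assumption 2(a) holds. For $s\ge1$,
$$\pi(s)\precsim\mathbf P(\tilde r<s)\,s/R\precsim\mathbf 1\{s>r\}(s/R)^2.$$
So $B\precsim R^{-2}r^{2-\gamma}$, as required. It remains to construct the kernel.

Let $g_{ij}=\mathbf P(F_i\cap F_j=\varnothing)$ and $h=\|i-j\|_\infty$. Given $\tilde r$, a grid hyperplane separates the two neighborhoods with probability at least $\min\{1,(h-2\tilde r)_+/R\}$. Thus $g_{ij}=1$ if $h\ge3R$. If $4r\le h\le3R$, then $\mathbf P(\tilde r\le h/3)\ge h/(12R)$, so $g_{ij}\ge h^2/(36R^2)$.

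Let $x_a$ be the center of cube $a$. Call $a,b$ *far* if $\|x_a-x_b\|_\infty\ge5r$, and put
$$\psi_{ab}=1-\exp\big(-\|x_a-x_b\|_2^2/(64dR^2)\big).$$
If $i\in a$ and $j\in b$ with $a,b$ far, then $h\ge0.8\|x_a-x_b\|_\infty\ge4r$, and so $\psi_{ab}\le g_{ij}$. For such pairs set
$$A_{ij}=1-\mathbf 1\{F_i\cap F_j=\varnothing\}\,\psi_{ab}/g_{ij},$$
and for all other pairs set $A_{ij}=1$. Then $0\le A_{ij}\le1$. For $h\ge3R$ we have $A_{ij}=1-\psi_{ab}$, so the row sums are $\precsim n/k$ and Assumption 2 holds.

Put $\tau(a)=\sum_{i\in a}\tau_i$. Condition on the grid and $\tilde r$, and suppose $a\ne b$ and $F_i\cap F_j=\varnothing$. Then $\bar Z_i,\bar Z_j$ are independent with means $\tau_i,\tau_j$. Lemma 1(a) therefore gives
$$n^2\big(\operatorname{Var}(\hat\theta)-\mathbf E\hat V\big)=-\sum_{a,b}(1-\psi_{ab})\tau(a)\tau(b)-\sum_{a,b\text{ not far}}\psi_{ab}\tau(a)\tau(b).$$
This vanishes for null outcomes. The Gaussian kernel $1-\psi_{ab}$ is positive semidefinite, so the right side is at most $C(r/R)^2\sum_a\tau(a)^2$.

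We have two bounds on this sum:
$$\sum_a\tau(a)^2\precsim\frac{n^2}k\Big(\frac rR\Big)^d,\qquad \sum_a\tau(a)^2=n^2\operatorname{Var}\big(\mathbf E[\hat\theta\mid\zeta]\big)\le n^2\operatorname{Var}(\hat\theta).$$
Hence
$$\operatorname{Var}(\hat\theta)-\mathbf E\hat V\le C\min\big\{(r/R)^2\operatorname{Var}(\hat\theta),\ (r/R)^{d+2}/k\big\}.$$
In particular, $\mathbf E\hat V\ge0$ for small $c$. By the choice of $r$, either $(r/R)^2\le c^2\epsilon$ or $(r/R)^{d+2}\le c^{d+2}\delta$. In both cases (1) holds for small $c$. ∎

### SA.2.7 Lemma 1

On $\mathcal Y_0$, the $Z_i$ are independent given $\mathcal G$, with means $\bar Z_i$. Also $\mathbf E\bar Z_i=\tau_i$. Part (a) follows because $A_{ii}=1$.

For (b), condition on $\mathcal G$. Couple $D$ with an assignment that has saturation $p_{W_i}$ everywhere, so that the two agree on all units in the arm of $i$. This gives
$$\big|\mathbf E[Y_i\mid\mathcal G]-y_{W_ii}\big|\le\min\{1,\varrho_i^{-\gamma}\}=\gamma\int_1^\infty s^{-\gamma-1}\mathbf 1\{\varrho_i\le s\}\,ds.$$
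Multiply by $v_i$, take expectations and average over $i$. ∎

### SA.2.8 Lemma 2

The products $w_S=\prod_{j\in S}w_j$ are orthonormal, and
$$X_i=u_i\sum_{S\subseteq F_i\text{ odd}}w_S+\tau_i\sum_{S\subseteq F_i\text{ even}}w_S.$$
This gives (4) and (6). A nonempty set has equally many odd and even subsets, and the empty set has no odd subset. So $\mathbf 1\{F_i\cap F_{i'}\ne\varnothing\}\mathbf E[X_iX_{i'}]$ equals $u_iu_{i'}+\tau_i\tau_{i'}$ times the number of odd subsets of $F_i\cap F_{i'}$. Summing gives (5). ∎

### SA.2.9 Lemma 3

Replace $Y_i$ by its value when the treatments outside $\mathcal N(i,r_n)$ are set to zero. This changes $X_{ti}$, $\hat X_{ti}$ and $X^\circ_{ti}$ by $O(R^{-\gamma})=o(k^{-1/2})$ uniformly, so it does not affect the claims.

After the replacement, the variables attached to two sets of units are independent whenever the corresponding unions of the $F_i$ are disjoint. The dependency graph has degree $O(n/k)$, so Chebyshev's inequality gives $\hat\mu_t-\mu_t=o_p(1)$. We may thus replace $\hat X$ by $X$.

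The variance of $kn^{-2}\sum_{i,j}a_{ij}X_{si}X_{tj}$ is $O(1/k)$, since only $O(n(n/k)^3)$ quadruples of units contribute. Finally, $X^\circ_{ti}=\mathbf E[X_{ti}\mid W]$. By the argument for (11),
$$\frac k{n^2}\sum_{i,j}\big|\mathbf E[X_{si}X_{tj}]-\mathbf E[X^\circ_{si}X^\circ_{tj}]\big|\precsim\frac{k\xi_n}n\to0.$$
Both claims follow. ∎

### SA.2.10 Lemma 4

**Test outcomes.** Let $G^0_{ij}=\mathbf E[(1-A_{ij})v_iv_j\chi_i\chi_j]$. By Assumption 2,
$$|G_{ij}-G^0_{ij}|\precsim\bar H_{ij}.\tag{12}$$
For $y\in[-1,1]^n$, Lemma 1(a) shows that $n^2(\operatorname{Var}(\hat\theta)-\mathbf E\hat V)$ equals
$$G^0(y,y)\quad\text{if }Y_i(z)=y_i,\tag{13}$$
$$\frac{(p_1-p_0)^2}4\Big(G(y,y)-4\big(\textstyle\sum_iy_i\big)^2\Big)\quad\text{if }Y_i(z)=y_i\big(z_i-\tfrac{p_1+p_0}2\big).\tag{14}$$
In both cases, $n^2\mathbf E\hat V$ and $n^2\operatorname{Var}(\hat\theta)$ are quadratic forms in $y$ with bounded coefficients.

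For $i$ in a tile $a$, consider also
$$Y_i(z)=\frac{(2\sqrt d\,r)^{-\gamma}}{2d+1}\sum_{b:\,b\approx a}(z_i-\nu_b'z),$$
with $Y_i=0$ for units in no tile. This depends only on treatments within distance $2\sqrt d\,r$ of $i$. It belongs to $\mathcal Y_\gamma$ and has $\theta^*=0$. Since $\chi_i(W_i-W_j)=\mathbf 1\{W_i\ne W_j\}$, computing $\mathbf E\hat\theta$ gives
$$\sum_{a\approx b}H(\nu_a,\nu_b)\precsim\mathcal Vr^{\gamma-d}B.\tag{15}$$

**Choice of the block.** Consider the following quadratic forms in the outcomes:

- $n^2(\operatorname{Var}(\hat\theta)-(1+\epsilon)\mathbf E\hat V)$ on $\mathcal Y_0$, which is at most $n^2\delta/k$;
- $n^2\mathbf E\hat V$ on $\mathcal Y_0$, which is at most $K_1n^2/k$;
- in case (ii), $n^2(\mathbf E\hat V-(1+\epsilon)\operatorname{Var}(\hat\theta))$ on null outcomes, which is at most $n^2\delta/k$.

For each form and each block, take the maximum over the outcomes in its class that vanish outside $U(Q)$. These local maxima are nonnegative. Add the maximizers with independent fair signs. The sum stays in the same class, and the cross terms have mean zero. So the local maxima sum to at most the global bound.

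Together with the part of (15) inside $Q$, we have at most four nonnegative quantities per block. By Markov's inequality, some block has each of them at most five times its average. There are at least $k/(8M)^d$ blocks. For this block, the three local maxima are therefore $\precsim\delta M^d\bar n^2$, $\precsim M^d\bar n^2$ and $\precsim\delta M^d\bar n^2$, and (d) holds.

**Parts (b) and (c).** Part (b) follows from (14) and the first local maximum, after averaging over $y$. Part (c) follows from (14), the second local maximum, and $\operatorname{Var}(\hat\theta)\ge0$.

**Part (a).** By (12), it suffices to prove the bound with $G^0$ in place of $G$. Add the vectors $y^s$ having $G^0(y^s,y^s)\ge0$ with independent fair signs. By (13) and the first local maximum, their values of $G^0(y^s,y^s)$ sum to
$$\precsim\epsilon\sum_s\|y^s\|_1^2+\delta M^d\bar n^2.$$
In case (ii), the third local maximum handles the remaining vectors in the same way. In case (i), $G$ has nonnegative entries and $y^s\ge0$, so (12) gives $-G^0(y^s,y^s)\precsim\bar H(y^s,y^s)$. ∎
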